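\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\cB{{\mathcal B}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\cR{{\mathcal R}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\cX{{\mathcal X}}
\def\one{{\mathbf 1}}
\def\vol{\operatorname{vol}}
\def\tr{\operatorname{tr}}

\begin{document}

\title{Counting Two-Dimensional Types\\ by Means of Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The type of an $n\times n$ flat torus over $J$ symbols is the vector of frequencies of its $k\times k$ subblocks. Subblock enumeration compresses an image by describing its type and then identifying it in its type class. Every type satisfies linear conservation laws. In one dimension these laws essentially characterize types, whereas in two dimensions they do not. We prove that they nevertheless suffice almost always when the subblocks grow slowly. Fix $J\ge2$ and let $k\to\infty$ with $k\le c\sqrt{\log_J n}$, where $c>0$ is an absolute constant. Then all but a vanishing fraction of the nonnegative integer solutions with sum $n^2$ are types, and almost every type class has $\exp\{(\ln J-1+\gamma+o(1))n^2\}$ members, where $\gamma$ is Euler's constant. Moreover, for every fixed $k$, we determine the number of types asymptotically, and the logarithm of the class size up to $O(n)$ for types bounded away from the boundary of the feasible region.
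\end{abstract}

\section{Introduction}
In 1955, Whittle counted the strings with given substring frequencies~\cite{Wh55}. Euler's theorem tells which frequencies occur in a circular string: those which satisfy the conservation laws and have connected support. Jacquet, Knessl, and Szpankowski showed that asymptotically almost every solution of the laws occurs, and so found the number of Markov types~\cite{JKS12}. These facts describe the cost of enumerative codes for one-dimensional sources, such as compression via substring enumeration (CSE)~\cite{DB10}.

Ota and Morita extended CSE to two-dimensional (2D) sources by counting subblocks on a flat torus~\cite{OM17}. The main term of their codeword length is the logarithm of the number of tori with given subblock frequencies, which they bounded from above by a block entropy. Baryshnikov, Duda, and Szpankowski found the order of growth of the number of 2D types~\cite{BDS16}. However, Euler's theorem has no 2D counterpart, since locally consistent frequencies need not come from any configuration of the plane~\cite{CGHU12}. One would like to know how many solutions of the conservation laws are types, and how many images a type represents.

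We answer both questions for $k\times k$ subblocks of an $n\times n$ torus over $J$ symbols, in the range $k\le c\sqrt{\log_J n}$. This range includes the size $\lfloor\sqrt{\log_J\log_J n}\rfloor$ used in~\cite{OM17}.

Theorem~\ref{th:count} shows that every integer solution slightly inside the region of frequencies of stationary sources is a type. It gives the leading constant of the number of types as a volume, and the size of these classes in terms of a maximum entropy.

Theorem~\ref{th:main}, our main result, evaluates both quantities for fixed $J$ as $k\to\infty$. Almost every solution is a type, and almost every type class has exponent $\ln J-(1-\gamma)$ per pixel. Here ``almost every'' refers to counting types, not images. The result holds for binary images because $1-\gamma=0.422\ldots$ is smaller than $\ln2=0.693\ldots$. In that case an image of almost any type is identified in its class by about $0.39$ bits per pixel, while the block entropy bound gives $1-o(1)$ bits.

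\section{Basic Notations and Definitions}
\subsection{Blocks, Flat Tori, and Types}
Let $\cX=\{0,\dots,J-1\}$ and $J,k\ge2$. Let $\cU$ be the set of $k\times k$ blocks over $\cX$, and put $V=|\cU|=J^{k^2}$. Logarithms are natural. For $a\in\mathbb R^{\cU}$, let $|a|=\sum_ua_u$. Products and inequalities of vectors are coordinatewise, $e_u$ is a unit vector, and $\one$ is the all-one vector. Exponents in $V^{O(1)}$ are absolute constants.

A \emph{torus} of side $n\ge k$ is an array $x$ over $\cX$ indexed by $(\mathbb Z/n\mathbb Z)^2$. The \emph{window} at position $v$ is the $k\times k$ square of sites with top left corner $v$, and $x[v]\in\cU$ is its content. The \emph{type} $N_x$ is the vector whose entry at $u$ is the number of $v$ with $x[v]=u$. The \emph{type class} $\cT(\nu)$ is the set of tori of type $\nu$.

\subsection{Conservation Laws and Stationary Sources}
Write $s\!:\!c$ and $s/r$ for horizontal and vertical concatenation. A vector $\nu$ is \emph{balanced} if
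\begin{equation}\label{eq:cons}
\sum_c\nu_{c:s}=\sum_c\nu_{s:c},\qquad \sum_r\nu_{r/s'}=\sum_r\nu_{s'/r}
\end{equation}
for all $k\times(k-1)$ blocks $s$ and $(k-1)\times k$ blocks $s'$, where $c$ ranges over columns and $r$ over rows. Balanced vectors form a linear space $\cB$, which contains $\one$ and every type. A \emph{solution} is a nonnegative integer vector $\nu\in\cB$ with $|\nu|=n^2$.

Let $\cL$ be the polytope of probability vectors in $\cB$. Let $\cP\subset\cL$ be the compact convex set of $k\times k$ marginals of stationary sources on $\mathbb Z^2$, and let $\cR$ be the cone that it generates. For $\mathcal Q\in\{\cP,\cL\}$, put $\mathcal Q_t=(1-t)\mathcal Q+t\one/V$.

For $\tau\in\cP$, let $h(\tau)$ be the largest entropy rate of a stationary source with marginal $\tau$. Extend $h$ to $\cR$ by $h(t\tau)=th(\tau)$. Mixing sources shows that $h(\nu+\nu')\ge h(\nu)+h(\nu')$.

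Two nonzero blocks are \emph{translates} if one is obtained by shifting the nonzero entries of the other inside the square. Each translation class has exactly one member whose support meets both the last row and the last column. Hence the number of classes is
\[\mu=J^{k^2}-2J^{k(k-1)}+J^{(k-1)^2}.\]

\subsection{Fibers and Projections}
A \emph{fiber} is a set of $J^k$ blocks which agree outside one of the four border lines of the square. A subset of $\cU$ is \emph{$\sigma$-sparse} if it contains at most a fraction $\sigma$ of every fiber. In particular, a singleton is $J^{-k}$-sparse.

Let $x$ be a uniformly random torus of side at least $2k$. If $v\ne o$, then a border line of the window at $v$ misses the window at $o$. Therefore, for $\sigma$-sparse $S$,
\begin{equation}\label{eq:fiber}
\Pr\{x[v]\in S\mid x[o]=u\}\le\sigma .
\end{equation}

Expand vectors in the characters $u\mapsto\exp(2\pi i\langle s,u\rangle/J)$, $s\in\cU$. The laws (\ref{eq:cons}) say exactly that the coefficients are constant on translation classes. The orthogonal projection $\Pi$ onto $\cB$ thus averages them over each class. Put $\Pi^\perp=I-\Pi$.

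A character whose support meets all four border lines is alone in its class. So each $y\in\cB^\perp$ is a sum of four orthogonal vectors, each independent of one border line. By the Cauchy--Schwarz inequality, for $\sigma$-sparse $S$ and any vector $a$,
\begin{equation}\label{eq:l2}
\sum_{u\in S}y_u^2\le4\sigma\|y\|_2^2,\qquad \|\Pi^\perp a\|_2\le2J^{-k/2}\|a\|_1 .
\end{equation}
The second inequality follows from the first one for singletons.

The projection onto the characters whose support has a given bounding rectangle is a signed sum of $16$ averaging operators. There are at most $k^4$ rectangles, and $\Pi$ averages the translates of each such component. Hence
\begin{equation}\label{eq:linf}
\|\Pi a\|_\infty,\ \|\Pi^\perp a\|_\infty\le18k^4\|a\|_\infty .
\end{equation}

\section{Review of Conventional Results}
Lemma~2 of~\cite{OM17} bounds the logarithm of the number of primitive tori of type $\nu$ by $n^2H(\nu/n^2)/k^2$, where $H$ is Shannon entropy. For fixed $J$ and $k$, the numbers of types and of solutions both have order $n^{2\mu}$~\cite{BDS16}. Chazottes, Gambaudo, Hochman, and Ugalde showed that, for large windows, $\cP$ differs from $\cL$ and is not even a polytope~\cite{CGHU12}.

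It is classical that $h$ governs the number of configurations whose frequencies lie in a small neighborhood of a given vector~\cite{La73}. Enumerative coding requires exact frequencies, and Theorem~\ref{th:count} supplies this refinement.

The closest predecessor of Theorem~\ref{th:main} is due to McGoff and Pavlov~\cite{MP16}. They allow each block independently with probability $p$, and show that the entropy of the resulting shift tends to $\max\{0,\ln(pJ)\}$. Their moment method, with its analysis of repeated windows, is the model for our entropy estimates. Our problem has two further difficulties. Every one of the $V$ frequencies must be attained exactly, and the conservation laws make the frequencies dependent.

Several other ideas are borrowed. An exponential limit law for the entries of a uniform doubly stochastic matrix was proved in~\cite{CDS10}. The change of variables in Lemma~\ref{le:memory} is in the spirit of~\cite{BBN03}. The lower tail in Lemma~\ref{le:approx} follows the scheme of Janson's inequality~\cite{Ja90}. Keeping a reserve to correct a final error is the absorbing method~\cite{RRS06}. We also use Pr\'ekopa's theorem, which states that integrating some variables out of a log-concave function leaves a log-concave function~\cite{Pr73}.

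\section{Construction of Tori of a Given Type}
Let $\Lambda$ be the lattice of integer vectors $e\in\cB$ with $|e|=0$. Volume in $\cL$ is normalized so that a fundamental cell of $\Lambda$ has volume one.

\begin{theorem}\label{th:count}
There is an absolute constant $C\ge1$ such that the following hold for all $J,k\ge2$ and $n\ge V^C$.
\begin{enumerate}
\item[(a)] Every type $\nu$ lies in $\cR$, and $\ln|\cT(\nu)|\le h(\nu)+2kn\ln J$.
\item[(b)] If $V^C/n\le t\le1$, then every solution $\nu\in n^2\cP_t$ is a type, and $\ln|\cT(\nu)|\ge h(\nu)-V^Cn/t$.
\item[(c)] The number of types is $(1+O(V^C/n))\vol(\cP)\,n^{2\mu}$. The number of solutions is $(1+O(V^C/n))\vol(\cL)\,n^{2\mu}$.
\end{enumerate}
\end{theorem}

The proof uses four lemmas.

\begin{lemma}\label{le:glue}
If $X$ is a random torus of side $\ell\ge k$, then $EN_X\in\cR$ and $h(EN_X)\ge H(X)-2k\ell\ln J$.
\end{lemma}
\begin{IEEEproof}
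Call the first $k-1$ rows and columns the frame. Sample a frame once. Tile the plane with conditionally independent copies of $X$ having this frame, and apply a uniform shift modulo $\ell$. A window with its corner in a tile has the same content as the corresponding cyclic window of that tile. The resulting stationary source therefore has marginal $EN_X/\ell^2$. Its entropy rate is at least $H(X\mid\text{frame})/\ell^2$.
\end{IEEEproof}

\begin{lemma}\label{le:absorb}
Let $\chi\in(0,1]^{\cU}$ equal $1$ outside a $\sigma$-sparse set, where $\sigma=1/(400k^4)$. If $\rho\in\cB$ and $\|(\rho-\chi)/\chi\|_\infty\le1/(100k^2)$, then $\rho\in\cR$.
\end{lemma}
\begin{IEEEproof}
Let $x$ be a uniform torus of side $2k$, with $q=4k^2$ positions. Let $E_u$ denote expectation given $x[0]=u$. Define
\[(A\psi)_u=E_u\Big[\prod_v\chi_{x[v]}\sum_v\psi_{x[v]}\Big].\]
The expression in brackets is invariant under shifts of $x$. So $A\psi$ is a linear combination of types, and it lies in $\cR$ if $\psi\ge0$.

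Take $e\in\cB$ with $\|e/\chi\|_\infty\le1$. Form $\psi'$ from $e$ by dividing the constant term by $q$ and keeping, among the other characters, only those whose support meets both the last row and the last column. Inclusion--exclusion gives $\|\psi'\|_\infty\le5$. The operator $\psi\mapsto E_u\sum_v\psi_{x[v]}$ sends a nonconstant character to the sum of its translates. Since $e$ is balanced, it sends $\psi'$ to $e$.

Put $\psi=\psi'+e(\one-\chi)/\chi$. The added vector is bounded by $1$ and has sparse support. Thus $\|\psi\|_\infty\le6$ and, by (\ref{eq:fiber}),
\[\Big|E_u\sum_v\psi_{x[v]}-\frac{e(u)}{\chi_u}\Big|\le q\sigma,\qquad E_u\Big[1-\prod_{v\ne0}\chi_{x[v]}\Big]\le q\sigma ,\]
where $e(u)$ is the entry of $e$ at $u$. Hence $\|(A\psi-e)/\chi\|_\infty\le7q^2\sigma\le1/2$. The error is balanced, so we can iterate. It follows that every $e\in\cB$ equals $A\psi$ for some $\psi$ with $\|\psi\|_\infty\le12\|e/\chi\|_\infty$.

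Apply this to $e=\rho-A(\one/q)$. We get $\|\psi\|_\infty\le12(1/(100k^2)+q\sigma)\le1/q$, and so $\rho=A(\one/q+\psi)\in\cR$.
\end{IEEEproof}

The case $\chi=\one$ gives a stability property. If $\nu/|\nu|\in\cP_t$, $r\in\cB$, and $s=100k^2V\|r\|_\infty/(t|\nu|)\le1$, then $s\nu+r\in\cR$. Therefore
\begin{equation}\label{eq:stable}
\nu+r\in\cR,\qquad h(\nu+r)\ge(1-s)h(\nu).
\end{equation}

For a block $s$, let $d_s\in\Lambda$ be the change of type caused by writing $s$ at the center of a $3k\times3k$ square of zeros. It depends only on the translation class of $s$.

\begin{lemma}\label{le:lattice}
The $\mu$ vectors $d_s$ with $s\ne0$ form a basis of $\Lambda$. The absolute values of the coefficients of $e\in\Lambda$ sum to at most $V^2\|e\|_1$.
\end{lemma}
\begin{IEEEproof}
Let $c_s(e)$ be the sum of the entries of $e$ over the blocks which agree with $s$ on its support. These numbers determine $e$ by inclusion--exclusion. By (\ref{eq:cons}), they depend only on the class of $s$.

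A restriction of $s'$ is obtained by replacing some of its nonzero entries by zeros. Then $c_s(d_{s'})$ counts the restrictions of $s'$ which are translates of $s$. Let $d^*_{s'}$ be the sum of $(-1)^jd_{s''}$ over the restrictions $s''$ of $s'$, where $j$ entries are erased. It has at most $V$ terms. By M\"obius inversion, $c_s(d^*_{s'})$ is $1$ if $s$ and $s'$ are translates, and $0$ otherwise. So the $d_s^*$ are independent, and $e=\sum c_s(e)d^*_s$, with one term for each class.
\end{IEEEproof}

\begin{lemma}\label{le:fill}
There is an absolute integer $C_1\ge1$ with the following property. If $\nu\in\cR$ and $|\nu|=\ell_0^2$ for an integer $\ell_0\ge k$, then at least $\exp\{h(\nu)-V^{C_1}\ell_0\}$ tori $y$ of side $\ell_0$ satisfy $\|N_y-\nu\|_1\le V^{C_1}\ell_0$.
\end{lemma}
\begin{IEEEproof}
We fill a square in rounds. A round starts with $a\le4(V+1)$ empty squares of side $\ell$ and a target $\nu'\in\cR$ with $|\nu'|=a\ell^2$. Initially $a=1$ and $\nu'=\nu$.

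Let $X$ be an $\ell\times\ell$ sample of a source attaining $h(\nu'/|\nu'|)$, viewed as a torus. Then
\[\|EN_X-\nu'/a\|_1\le4k\ell,\qquad E\ln|\cT(N_X)|\ge h(\nu')/a-V\ln(\ell^2+1).\]
By Carath\'eodory's theorem, $aE(N_X,\ln|\cT(N_X)|)=\sum_ia_i(\nu_i,\ln|\cT(\nu_i)|)$ for at most $V+2$ types $\nu_i$, where $a_i\ge0$ and $\sum a_i=a$.

Fill $\lfloor a_i\rfloor$ squares with arbitrary members of $\cT(\nu_i)$. At most $V+1$ squares remain. Put $\nu''=\sum(a_i-\lfloor a_i\rfloor)\nu_i$. By Lemma~\ref{le:glue} and superadditivity,
\[\sum_i\lfloor a_i\rfloor\ln|\cT(\nu_i)|+h(\nu'')\ge h(\nu')-V^{O(1)}\ell .\]
Also, $\sum\lfloor a_i\rfloor\nu_i+\nu''$ is within $V^{O(1)}\ell$ of $\nu'$. Cut four squares of side $\lfloor\ell/2\rfloor$ from each remaining square, and scale $\nu''$ to their total area. This changes the target and its entropy by at most $V^{O(1)}\ell$.

Stop when $\ell<k$ or no square remains, and set the unfilled sites to zero. The sides decrease geometrically. Hence the total error, the number of unfilled sites, and the number of windows crossing an edge of a square are all at most $V^{O(1)}\ell_0$.
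\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:count}]
For (a), apply Lemma~\ref{le:glue} to a uniform member of $\cT(\nu)$.

For (b), put $M=V^{C_1+4}n$. Reserve a strip of $\omega=V^{O(1)}$ rows containing $(\mu+1)M$ disjoint $3k\times3k$ slots. Starting from the zero torus, write a block of each translation class in the centers of $M$ slots, which leaves $M$ slots blank. Call this torus $p$. Put $\ell_0=n-\omega$ and $r=N_p-\ell_0^2e_0$. Then $r\in\cB$ and $\|r\|_\infty\le V^{O(1)}n$. If $C$ is large enough, (\ref{eq:stable}) gives
\[\nu-r\in\cR,\qquad|\nu-r|=\ell_0^2,\qquad h(\nu-r)\ge h(\nu)-V^{O(1)}n/t.\]

Apply Lemma~\ref{le:fill} to $\nu-r$, and write any of its tori $y$ in a fixed square of $p$ outside the strip. The resulting type differs from $r+N_y$ only through windows at the edges of that square. So it differs from $\nu$ by some $e\in\Lambda$ with $\|e\|_1\le V^{C_1+2}n$. By Lemma~\ref{le:lattice}, filling or erasing at most $M$ slots makes the type exactly $\nu$. Distinct $y$ give distinct tori, which proves (b).

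For (c), the cell spanned by the $d_s$ has diameter $V^{O(1)}$. By Lemma~\ref{le:absorb}, both $\cP$ and $\cL$ contain a ball of radius $V^{-O(1)}$ about $\one/V$ in their $\mu$-dimensional affine span. Take $t=V^{O(1)}/n$ large enough for (b), and let $\mathcal Q\in\{\cP,\cL\}$. The cells of the lattice points in $n^2\mathcal Q_t$ cover $n^2\mathcal Q_{2t}$. The cells of the lattice points in $n^2\mathcal Q$ lie in $n^2\mathcal Q_{-t}$. Since $\vol\mathcal Q_t=(1-t)^\mu\vol\mathcal Q$, (c) follows from (a) and (b) after enlarging $C$.
\end{IEEEproof}

\section{Evaluation of Almost All Types}
By Theorem~\ref{th:count}, whenever $\cP\ne\cL$ and $k$ is fixed, a positive fraction of the solutions are not types. This fraction vanishes as $k$ grows.

\begin{theorem}\label{th:main}
Fix $J\ge2$ and let $k\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau$ is uniform on $\cL$, then with probability $1-o(1)$ we have $\tau\in\cP$ and $h(\tau)=\ln J-1+\gamma+o(1)$.
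\item[(b)] Uniformly for $n\ge V^{3C}$, all but a fraction $o(1)$ of the solutions $\nu$ are types and satisfy
\[\ln|\cT(\nu)|=(\ln J-1+\gamma+o(1))\,n^2.\]
\end{enumerate}
\end{theorem}

Throughout this section $J$ is fixed and $k$ is large. A quantity is \emph{negligible} if it is $O(k^{-D})$ for every fixed $D$. An event is \emph{overwhelming} if its complement has probability $O(e^{-k^D})$ for every fixed $D$.

Let $w$ be a random vector with density proportional to $e^{-|w|}$ on the cone $\{w\in\cB:w\ge0\}$. Then $w/|w|$ is uniform on $\cL$.

We again use four lemmas. The first two show that $w$ behaves like a vector of independent exponential variables. The third realizes most of $w$ by small tori, leaving a remainder to which Lemma~\ref{le:absorb} applies. The fourth bounds the entropy from above.

\begin{lemma}\label{le:sparse}
For $t\in\{k^{-3},k^{-7}\}$, the event that $\{u:w_u<t\}$ is $14k^2t$-sparse is overwhelming.
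\end{lemma}
\begin{IEEEproof}
Put $j=\lceil J^{k/2}\rceil$, and let $S\subset\cU$ have at most $j$ elements. By (\ref{eq:fiber}), for each $u\in S$ there is a torus $x_u$ of side $2k$ which contains $u$ once and no other member of $S$.

Translate the event $\{w_u<t\ \text{for all }u\in S\}$ by $t\sum_{u\in S}i_uN_{x_u}$, where the $i_u$ are nonnegative integers. The translates are disjoint and lie in the cone. Translation multiplies the probability by $\exp(-4k^2t\sum i_u)$. So the event has probability at most $(1-e^{-4k^2t})^{|S|}\le(4k^2t)^{|S|}$.

Let $f$ be the fraction of entries below $t$ in a given fiber. Sampling $j$ members of the fiber independently gives $Ef^j\le(4k^2t+jJ^{-k})^j\le(5k^2t)^j$. Thus $\Pr\{f>14k^2t\}\le e^{-j}$. There are at most $4V$ fibers.
\end{IEEEproof}

\begin{lemma}\label{le:memory}
Put $\epsilon=J^{-k/20}$. There is an overwhelming event $\cG$ such that the following hold for vectors $a\ge0$.
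\begin{enumerate}
\item[(a)] $\Pr\{w\ge a\}\le e^{-(1-\epsilon)|a|}$.
\item[(b)] If $|a|\le k^{20}$ and $\Psi\ge0$ is coordinatewise nonincreasing on $[0,\infty)^{\cU}$, then
\[E[1_{\{w\ge a\}}\Psi(w)]\ge(1-\epsilon)e^{-|a|}E[1_{\cG}\Psi((1+\epsilon)w+a)].\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Extend the density of $w$ by the same formula to a measure $Q$ on all of $\cB$. For any $a\in\mathbb R^{\cU}$, put $F(a)=Q\{w\ge a\}$. This function is finite and positive, and it is log-concave by Pr\'ekopa's theorem. Since $F(0)=1$, there is a vector $\lambda$ with
\begin{equation}\label{eq:tangent}
F(a)\le e^{-\langle\lambda,a\rangle}\quad\text{for all }a.
\end{equation}
For $a\in\cB$, translation gives $F(a)=e^{-|a|}$. Hence $\lambda-\one\in\cB^\perp$. We show that (\ref{eq:tangent}) is nearly an equality, and then that $\lambda$ is close to $\one$.

\emph{1) A corrected translation.}
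Let $D=D(w)$ be the diagonal matrix with entries $1-e^{-k^3w_u}$. Let $\Omega$ be the set of $w$ in the cone such that $\langle y,Dy\rangle\ge\|y\|_2^2/4$ for all $y\in\cB^\perp$. It is convex because the entries of $D$ are concave. It is overwhelming by Lemma~\ref{le:sparse} and (\ref{eq:l2}).

On $\Omega$, let $G$ be the inverse of $\Pi^\perp D\Pi^\perp$ on $\cB^\perp$, extended by zero on $\cB$. Its Euclidean operator norm is at most $4$, and $I-DG$ has its range in $\cB$. Put $A=J^{k/4}$. For any $a$ with $\|a\|_1\le A$, define $T_a:\Omega\to\cB$ by
\[T_aw=w+a-DGa.\]
By (\ref{eq:l2}), $\|Ga\|_2\le8/A$. As $D_{uu}\le k^3w_u$, we obtain
\begin{equation}\label{eq:move}
a\le T_aw\le(1+\epsilon)w+a.
\end{equation}

Differentiating the inverse shows that the derivative of $T_a$ on $\cB$ is $I+B$, where
\[B=-(I-DG)\operatorname{diag}\big(k^3e^{-k^3w_u}(Ga)_u\big)\big|_{\cB}.\]
Its Hilbert--Schmidt norm satisfies $\|B\|_{\rm HS}\le40k^3/A$. Therefore $T_a$ is injective on the convex set $\Omega$, and
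\[\ln\det(I+B)\ge\tr B-\|B\|_{\rm HS}^2\ge\tr B-1/A.\]
The quantity $|T_aw-w|-\tr B$ is linear in $a$. Write it as $\langle Y(w),a\rangle$. A change of variables gives, for every $\Psi\ge0$,
\begin{equation}\label{eq:change}
\int_{w\ge a}\Psi\,dQ\ge e^{-1/A}E\big[1_\Omega\Psi(T_aw)e^{-\langle Y,a\rangle}\big].
\end{equation}

Take $\Psi=1$ and $a=\pm Ae_u$, and compare with (\ref{eq:tangent}). This yields $E[1_\Omega e^{\mp A(Y_u-\lambda_u)}]\le2$. By Markov's inequality, the event
\[\cG=\Omega\cap\{\|Y-\lambda\|_\infty\le A^{-1/2}\}\]
is overwhelming.

\emph{2) The value of $\lambda$.}
For $0\le t\le A^{1/4}$, (\ref{eq:change}) now gives
\[\Pr\{w_u\ge t\}\ge(1-2A^{-1/4})e^{-\lambda_ut}.\]
Put $m=Ew\in\cB$, and integrate this bound and (\ref{eq:tangent}). If $\lambda_u\ge1/4$, then $\lambda_um_u=1-\delta_u$ with $0\le\delta_u\le3A^{-1/4}$. If $\lambda_u<1/4$, then $m_u\ge3$, and we set $\delta_u=0$.

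By (\ref{eq:linf}), the map $z\mapsto-\delta-(\Pi^\perp z)(\Pi z)$ sends the cube $\|z\|_\infty\le6A^{-1/4}$ into itself. Take a Brouwer fixed point $z$, and put $\lambda'=\one+\Pi^\perp z$ and $m'=\one+\Pi z$. Then $\lambda'm'=\one-\delta$, and both vectors are within $108k^4A^{-1/4}$ of $\one$ in every coordinate.

Since $\lambda-\lambda'\in\cB^\perp$ and $m-m'\in\cB$,
\[\sum_u(\lambda_u-\lambda'_u)(m_u-m'_u)=0.\]
A term with $\lambda_u<1/4$ is negative. Any other term equals $-(1-\delta_u)(\lambda_u-\lambda'_u)^2/(\lambda_u\lambda'_u)$. Therefore $\lambda=\lambda'$. Now (\ref{eq:tangent}) gives (a), while (\ref{eq:move}) and (\ref{eq:change}) give (b).
\end{IEEEproof}

Let $\zeta$ be a standard exponential variable. Integrating Lemma~\ref{le:memory}(a) over level sets shows that, for nonnegative nondecreasing functions $f_u$,
\begin{equation}\label{eq:product}
E\prod_{u\in S}f_u(w_u)\le\prod_{u\in S}Ef_u(\zeta/(1-\epsilon)).
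\end{equation}
The lemma also shows that the laws of pairs of distinct entries converge uniformly to that of two independent copies of $\zeta$, with uniformly exponential tails. We have $E\zeta\ln\zeta=\Gamma'(2)=1-\gamma$. A union bound and Chebyshev's inequality thus give, with probability $1-o(1)$,
\begin{equation}\label{eq:lln}
\|w\|_\infty\le k^3,\qquad |w|=(1+o(1))V,\qquad \sum_uw_u\ln w_u=(1-\gamma+o(1))V.
\end{equation}

To keep a small part of each entry in reserve, define
\[g(t)=\big(t-\tfrac12\min\{t,k^{-7}\}\big)/c_0,\]
where $c_0=1-O(k^{-7})$ is chosen so that $Eg(\zeta)=1$. The function $g$ is increasing, and $g((1+s)t)\le(1+2s)g(t)$ for $s\ge0$. Moreover, $g'(t)e^{-t}$ is a probability density.

\begin{lemma}\label{le:approx}
Fix $\kappa$ with $1-\gamma<\kappa<\ln J$. With probability $1-o(1)$, there is $m\in\cR$ such that $m_u/g(w_u)\in[1-k^{-13},1+k^{-13}]$ for every $u$, and $h(m)\ge(\ln J-\kappa-o(1))|m|$.
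\end{lemma}
\begin{IEEEproof}
Put $b=\lceil\ln k\rceil$, $L=bk^4$, and $K=e^{\kappa b^2}$. Divide the positions of a torus of side $L$ into $b\times b$ \emph{cells}. Call a torus \emph{simple} if its $L^2$ windows have distinct contents. For a uniform torus $x$, define
\[\phi_x=1_{\{x\text{ simple}\}}\prod_{\text{cells }Q}\min\Big\{K,\prod_{v\in Q}g(w_{x[v]})\Big\},\qquad m=\frac V{L^2}E[\phi_xN_x\mid w].\]
Then $m\in\cR$. Its entry $m_u$ is the average, over positions $o$, of the mean of $\phi_x$ given $x[o]=u$.

Fix $o$ and $u$. From now on $E_x$ denotes the average over tori with $x[o]=u$. Define $\psi_x(w)$ like $\phi_x$, but omit the factor at $o$, and replace the cap $K$ of its cell by either $K/k^4$ or $k^{4b^2}$. If $\|w\|_\infty\le k^3$, then $\phi_x/g(w_u)$ lies between these two versions. For either version, put $Z(w)=E_x\psi_x(w)$. We shall prove
\begin{equation}\label{eq:goal}
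\Pr\{|Z-1|>k^{-13}\}\le2e^{-k^4/2}.
\end{equation}

\emph{1) Windows in different cells.}
Take $t\ge1$ positions other than $o$, in distinct cells. Let $U$ be the union of their windows, minus the window at $o$. We claim that, uniformly in the positions,
\begin{equation}\label{eq:cover}
|U|\ge\max\{k,(1-o(1))tb^2\}.
\end{equation}
One border line gives $|U|\ge k$. Next, put
\[I^-(i)=[ib+b,ib+2b-1],\qquad I^+(i)=[ib+k-b,ib+k-1].\]
A window with its corner in cell $(i,j)$ contains all four squares $I^\pm(i)\times I^\pm(j)$. The squares $I^-(i)\times I^-(j)$ are disjoint, so $|U|\ge tb^2-k^2$. This settles the case $t\ge k^2$.

If $t<k^2$, some row and some column miss all $t+1$ windows. Cut the torus there, and work in the plane with $o$ in cell $(0,0)$. Use $I^+$ for nonnegative indices and $I^-$ for negative ones. The resulting squares are disjoint, and they miss the window at $o$ unless $|i|,|j|\le1$. So $|U|\ge(t-9)b^2$. Since $b^2=o(k)$ and $|U|\ge k$, (\ref{eq:cover}) follows.

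\emph{2) Overlaps.}
Let $S\subset\cU$ have size at most a fixed power of $k$. Call a cell \emph{stale} if it contains $v\ne o$ with $x[v]\in S$. Let $t(x,S)$ be the number of stale cells.

Choose a constant $\theta>0$ with $(1-\theta)\ln J>\kappa$. There are at most $(L^2|S|)^t=e^{o(b^2)t}$ ways to choose a position and its content in each of $t$ stale cells. By (\ref{eq:cover}), each choice has probability at most $J^{-\theta k}J^{-(1-\theta)(1-o(1))tb^2}$. Summing over $t$ gives
\begin{equation}\label{eq:overlap}
E_x\big[1_{\{t(x,S)\ge1\}}k^{4b^2}K^{t(x,S)}\big]\le\eta:=J^{-\theta k/2}.
\end{equation}

Also, $x$ fails to be simple with probability at most $L^4J^{-k/3}$. Indeed, let $v\ne v'$ and $v\ne o$. An unconditioned border line of the window at $v$ contains a set of at least $k/3$ sites which is disjoint from its shift by $v'-v$. The equation $x[v]=x[v']$ determines these sites from the others.

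\emph{3) Three moment estimates.}
Let $j=k^D$ for any fixed positive integer $D$. Expand $Z^j$ with independent tori $x_1,\dots,x_j$. For $x_i$, let $S$ consist of the blocks of the earlier tori. Bound the factor of each stale cell by its cap, and every other factor by its uncapped product. The entries of $w$ which remain are all distinct. By (\ref{eq:product}), their contribution has expectation at most $(1+3\epsilon)^{jL^2}\le2$. Averaging over $x_j,\dots,x_1$ in this order and using (\ref{eq:overlap}), we get
\[EZ^j\le2(1+\eta)^j.\]
Hence the event $Z\le1+k^{-13}$ is overwhelming.

Let $S_x$ be the set of blocks of $x$. Define $I_x(w)$ as the average over $x'$ of $1_{\{t(x',S_x)\ge1\}}\psi_{x'}(w)$, with the factor of every cell that is stale for $S_x$ replaced by its cap. The same expansion, with $S_x$ added to each $S$, gives $EI_x^j\le2\eta^j$. By Jensen's and Markov's inequalities, the event $E_xI_x\le3\eta$ is overwhelming.

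For simple $x$, let $a$ have independent entries of density $g'(t)e^{-t}$ at the blocks $x[v]$, $v\ne o$, and zeros elsewhere. Put $\tilde w=(1+\epsilon)w+a$. Call a vector $y$ \emph{light} for $x$ if $\prod_{v\in Q\setminus\{o\}}g(y_{x[v]})\le K/k^4$ for every cell $Q$. Let $\beta_x(w)$ be the probability over $a$ that $\tilde w$ is not light. Put $\beta_x=1$ if $x$ is not simple.

Since $\Gamma'(2)=1-\gamma<\kappa$, there is a constant $\alpha>0$ with $\ln\Gamma(2+\alpha)<\alpha\kappa$. For simple $x$,
\[\beta_x(w)\le(k^4/K)^{\alpha}\sum_Q\prod_{v\in Q\setminus\{o\}}f(w_{x[v]}),\qquad f(t)=\int_0^\infty g((1+\epsilon)t+s)^\alpha g'(s)e^{-s}\,ds.\]
Here $f$ is increasing. The sum of two standard exponential variables has $\alpha$th moment $\Gamma(2+\alpha)$, so $Ef(\zeta/(1-\epsilon))\le\Gamma(2+\alpha)+o(1)$.

Expand $(E_x\beta_x)^j$ as before. Use the bound $1$ for a torus which is not simple or has a stale cell, and the displayed bound for the others. By (\ref{eq:product}),
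\[E(E_x\beta_x)^j\le\big(e^{-c_1b^2}+\eta+L^4J^{-k/3}\big)^j\]
for some $c_1>0$ independent of $D$. So $E_x\beta_x$ is negligible on an overwhelming event. Let $\cG'$ be the intersection of $\cG$ with the three overwhelming events of this step.

\emph{4) The lower tail.}
Put $\Phi(s)=Ee^{-sZ}$ for $0\le s\le k^{17}$. For simple $x$,
\[\psi_x(w)\ge1_{\{w\text{ light}\}}\int1_{\{w\ge a\}}\prod_{v\ne o}g'(a_{x[v]})\,da_{x[v]} .\]
The function $1_{\{w\text{ light}\}}e^{-sZ(w)}$ is nonincreasing. Lemma~\ref{le:memory}(b) therefore gives
\[-\Phi'(s)\ge(1-\epsilon)E\Big[1_{\cG'}E_xE_a\big[1_{\{x\text{ simple},\ \tilde w\text{ light},\ |a|\le k^{20}\}}e^{-sZ(\tilde w)}\big]\Big].\]
The probability of $|a|>k^{20}$ is negligible. Since $a$ is supported on $S_x$,
\[Z(\tilde w)\le(1+2\epsilon)^{L^2}\big(Z(w)+I_x(w)\big).\]
By the three estimates of Step 3 and $e^{-y}\ge1-y$, the inner average is at least $(1-\delta)e^{-sZ(w)}$ on $\cG'$, with $\delta$ negligible.

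Furthermore, $\Phi(s)\ge e^{-2k^{17}}/2$, while $\cG'$ is overwhelming. Thus $-\Phi'(s)\ge(1-k^{-13}/2)\Phi(s)$. Integration up to $s=k^{17}$ and Markov's inequality give $\Pr\{Z<1-k^{-13}\}\le e^{-k^4/2}$. This proves (\ref{eq:goal}).

\emph{5) Completion.}
A union bound over the $2L^2V$ choices proves the estimate for $m$. By (\ref{eq:lln}), the mean of $\phi_x$ over all tori is then $|m|/V=1+o(1)$. Since $\phi_x\le e^{\kappa L^2}$, a random torus with law proportional to $\phi_x$ has entropy at least $(\ln J-\kappa)L^2-o(1)$. Lemma~\ref{le:glue} and $k/L\to0$ give the bound on $h(m)$.
\end{IEEEproof}

\begin{lemma}\label{le:upper}
With probability $1-o(1)$, every stationary source with marginal $w/|w|$ has entropy rate at most $\ln J-1+\gamma+o(1)$.
\end{lemma}
\begin{IEEEproof}
Fix an integer $M\ge1$, on which implied constants may depend. Consider planar square arrays $x$ of side $\ell=Mk+k-1$. They have $(Mk)^2$ windows.

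Call $u\in\cU$ \emph{periodic} if there is an offset $d\ne0$ with $\|d\|_\infty\le k/8$ such that $u_i=u_{i+d}$ for all sites $i\in[k/4,3k/4]^2$. The fraction of periodic blocks is at most $k^2J^{-k^2/5}$. Call $x$ \emph{regular} if it has no periodic window.

\emph{1) Repeated windows.}
Write $v\sim v'$ if $x[v]=x[v']$. We claim that regular arrays produce only $e^{O(k\ln k)}$ relations $\sim$, and that their classes have size $O(1)$.

Suppose $v\sim v+d$ and $v'\sim v'+d'$, with $\|v-v'\|_\infty\le k/8$ and $0<\|d-d'\|_\infty\le k/8$. Then $x_{i+d}=x_{i+d'}$ for all $i$ common to the windows at $v$ and $v'$. This makes $x[v+d]$ periodic. The pairs $(v,d)$ can be covered by $O(1)$ boxes of diameter $k/8$, so only $O(1)$ offsets $d$ occur in a regular array. This bounds the class sizes.

For a given $d$, each site with $x_i\ne x_{i+d}$ excludes a $k\times k$ square of positions from $\{v:v\sim v+d\}$. Each row of this set thus consists of $O(1)$ intervals. Listing the offsets and the endpoints of the intervals proves the claim.

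\emph{2) A weighted count.}
Fix a relation $\sim$. Identify corresponding sites of related windows, and take the transitive closure. Let $d_j$ be the number of resulting classes with at least $j$ sites. Then
\[\sum_{j\ge1}d_j=\ell^2 .\]

For a regular $x$ with relation $\sim$, let $W_j(x)$ list the contents of the window classes of size at least $j$, in a fixed order of the classes. Every site in such a window belongs to a class of at least $j$ sites. So at most $J^{d_j}$ lists $W_j(x)$ occur.

Let $Z_j$ be the sum of $\prod_{u\in W}w_u$ over these lists $W$. Each list has distinct entries, so (\ref{eq:product}) gives $EZ_j\le2J^{d_j}$. By Step 1 and Markov's inequality, with probability $1-o(1)$ we have $Z_j\le J^{d_j}e^{k^{3/2}}$ for every relation and each of the $O(1)$ relevant values of $j$.

Now $\prod_vw_{x[v]}=\prod_j\prod_{u\in W_j(x)}w_u$, and $x$ is determined by $\sim$ and $W_1(x)$. Hence
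\begin{equation}\label{eq:partition}
\sum_{x\text{ regular}}\prod_vw_{x[v]}\le\sum_\sim\prod_jZ_j\le J^{\ell^2}e^{O(k^{3/2})}.
\end{equation}

\emph{3) Entropy.}
Fix $w>0$ satisfying (\ref{eq:lln}) and (\ref{eq:partition}). Let $X$ be an $\ell\times\ell$ sample of a stationary source with marginal $w/|w|$. Each block has probability at most $2k^3/V$, so the probability that $X$ is not regular is negligible. Apply the log-sum inequality conditionally on regularity. By (\ref{eq:partition}), and then (\ref{eq:lln}),
\begin{align*}
H(X)&\le\ell^2\ln J-E\Big[1_{\{X\text{ regular}\}}\sum_v\ln w_{X[v]}\Big]+O(k^{3/2})\\
&\le\ell^2\ln J-(Mk)^2(1-\gamma)+o(k^2).
\end{align*}
The entropy rate is at most $H(X)/\ell^2$. Since $M$ is arbitrary, the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Since $1-\gamma<\ln2$, Lemma~\ref{le:approx} applies for every $J\ge2$. Take its vector $m$, and put
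\[\chi_u=\min\{k^7w_u,1\},\qquad \rho=2k^7(w-c_0m)\in\cB.\]
With probability $1-o(1)$, the set where $\chi_u<1$ is $14k^{-5}$-sparse by Lemma~\ref{le:sparse}, and
\[|\rho_u-\chi_u|\le2k^{-6}w_u\le2k^{-3}\chi_u\quad\text{for all }u.\]
Lemma~\ref{le:absorb} gives $\rho\in\cR$. Therefore $w\in\cR$, and
\[h(w)\ge c_0h(m)\ge(\ln J-\kappa-o(1))|w|.\]
Since $\kappa>1-\gamma$ can be arbitrarily close to $1-\gamma$, this and Lemma~\ref{le:upper} prove (a).

For (b), put $t=n^{-1/2}$. Then $\mu t\to0$, so the points $\tau\in\cP_{2t}$ satisfying (a) fill a fraction $1-o(1)$ of $\cL$. Consider the lattice points $\nu$ whose cell contains $n^2\tau$ for such a $\tau$. There are at least $(1-o(1))\vol(\cL)n^{2\mu}$ of them. As cells have diameter $V^{O(1)}$, they lie in $n^2\cP_t$, and (\ref{eq:stable}), applied in both directions, gives $h(\nu)=n^2h(\tau)+o(n^2)$.

By Theorem~\ref{th:count}(c), these points are all but a fraction $o(1)$ of the solutions. By Theorem~\ref{th:count}(a) and (b), they are types, and $\ln|\cT(\nu)|$ differs from $h(\nu)$ by $O(V^Cn^{3/2})=o(n^2)$.
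\end{IEEEproof}

By (\ref{eq:lln}), almost every type has $H(\nu/n^2)/k^2=\ln J-o(1)$. Thus, in the range of Theorem~\ref{th:main}, the block entropy bound of~\cite{OM17} exceeds $\ln|\cT(\nu)|$ by $(1-\gamma+o(1))n^2$ for almost every type.

\section{Conclusion}
For fixed $J$ and $k$, we showed that the number of 2D types is asymptotic to $\vol(\cP)n^{2\mu}$, and that $\ln|\cT(\nu)|=h(\nu)+O(n)$ when $\nu/n^2$ stays away from the boundary of $\cP$. For fixed $J$ and $k\to\infty$ with $k\le c\sqrt{\log_Jn}$, we proved that almost every solution of the conservation laws is a type, with class exponent $\ln J-1+\gamma$.

For types very close to the boundary we have only the upper bound on the class size. We have also not optimized $c$. It remains open whether Theorem~\ref{th:main}(b) holds whenever $k\to\infty$ and $n^2/J^{k^2}\to\infty$.

\end{document}
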